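# Imitating a Mediator from Finite Data: Two is Company, Three is a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Swamy, Fang and Wu introduced the *regret gap* for multi-agent imitation learning in Markov games and bounded it in terms of population losses. We determine how much data a small regret gap costs under their $\beta$-coverage and $u$-recoverability assumptions. Consider a game with $S$ states, horizon $H$ and $A$ actions per agent, and a target gap of $\varepsilon uH$. With three or more agents, order $A\ln A/(\beta\varepsilon^2)$ expert recommendations are necessary and sufficient, and behavior cloning is optimal. With two agents, the answer is
$$\frac{\ln A}{\beta\varepsilon^2}+\frac{A\ln A}{\varepsilon^2}\min\Big\{\frac1\beta,\frac S\varepsilon\Big\}.$$
This saves up to a factor of $A$ and includes a regime where the optimal dependence on accuracy is $\varepsilon^{-3}$. To obtain the saving, a learner must recommend joint actions that the expert never uses. With a queryable expert, the answer is $SA\ln A/\varepsilon^2$ for any number of agents from two upward. The lower bounds hold for all algorithms, even with known dynamics and an expert in exact correlated equilibrium. They are tight up to universal constants when the numbers of states and agents are polynomial in $A$, and up to logarithmic factors otherwise.

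## 1 Introduction

A mediator coordinates strategic agents by sending each of them a private recommendation. In multi-agent imitation learning (MAIL), the mediator does not know the agents' rewards and learns from an expert's demonstrations. Tang et al. [1] measure success by the **regret gap**: how much more an agent can gain by disobeying the learner than by disobeying the expert.

Suppose the expert covers every state with frequency at least $\beta$. They show that joint behavior cloning (J-BC) with loss $\epsilon$ has regret gap $O(\epsilon uH/\beta)$, whereas their importance-weighted algorithm `MALICE` with loss $\epsilon$ has gap $O(\epsilon uH)$. These two losses are different, and the accompanying lower bounds concern particular policies with a given loss. The results therefore leave open a basic question:

> ***How small can any learner make the regret gap from a given amount of data, and is copying the expert the best way to do it?***

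Consider a dispatcher who gives private instructions to drivers. At a rarely used junction, each instruction to the first driver may appear only once in the data. A cloned dispatcher then pairs that instruction with a single instruction to the second driver. It thereby tells the first driver exactly what the second will do, which the expert never did. Sampling error has become private information, and a strategic driver can steer toward the junction to use it.

**Case 1: Two Agents.** The learner can stop this leak by drawing the two recommendations independently from their marginals. Each driver then faces the correct distribution of the other's action and learns nothing more. Obedient drivers lose their coordination at this junction, but they seldom go there. The loss is weighted by the expert's visitation frequency, whereas the leak was weighted by a deviator's.

**Case 2: Three Agents.** Now a third driver may profit whenever the first two miscoordinate, and this driver can also steer toward the junction. Keeping the correlation rewards one deviator, and removing it rewards another. The rarity of the junction no longer helps.

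We show that these two cases determine the minimax rates. Our contributions are as follows.

**1. With three or more agents, no algorithm improves on behavior cloning.** The costs of poor coverage and of private recommendations multiply. Neither importance weighting nor unlimited access to the dynamics improves the worst-case rate.

**2. With two agents, the rate is different and copying is suboptimal.** We prove a lower bound with a cube-root regime and match it with a simple algorithm, `MUTE`. Any learner that stays close to the expert's support pays the three-agent rate.

**3. We determine the cost of a queryable expert.** Adaptive queries, as used by `BLADES` [1], are worth the same as demonstrations with uniform coverage $\beta=1/S$.

| Setting | Expert recommendations needed | Lower bound | Upper bound |
|---|---|---|---|
| $\beta$-coverage, $m\ge3$ agents | $\dfrac{A\ln A}{\beta\varepsilon^2}$ | Theorem 4.1 | Theorem 5.1 |
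| $\beta$-coverage, $m=2$ | $\dfrac{\ln A}{\beta\varepsilon^2}+\dfrac{A\ln A}{\varepsilon^2}\min\Big\{\dfrac1\beta,\dfrac S\varepsilon\Big\}$ | Theorem 4.2 | Theorem 5.2 |
| $\beta$-coverage, $m=2$, faithful learners | $\dfrac{A\ln A}{\beta\varepsilon^2}$ | Theorem 4.3 | Theorem 5.1 |
| Queryable expert, $m\ge2$ | $\dfrac{SA\ln A}{\varepsilon^2}$ | Theorem 4.4 | Theorem 5.1 |

*Table 1: The cost of an expected regret gap $\varepsilon uH$, up to constants, for $\varepsilon$ below a universal constant and $S,m\le\mathrm{poly}(A)$.*

## 2 Related Work

**Single-Agent Imitation Learning.** Recoverability goes back to Ross et al. [2], and `MALICE` extends the importance weighting of Spencer et al. [3]. Rajaraman et al. [4] and Foster et al. [5] study the statistical limits of the value gap. The leak studied here needs a second agent.

**Multi-Agent Imitation Learning.** The regret gap originates with Waugh et al. [6] in normal-form games. After [1], Freihaut et al. [7, 8], Viano et al. [9] and Bergerault et al. [10] studied the imitation of Nash experts.

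The closest lower bounds are in [8], for two-player zero-sum games. A Nash gap of $\Delta$ requires $\Omega(\mathcal C_{\max}/\Delta^2)$ demonstrations, where $\mathcal C_{\max}$ is a concentrability coefficient, or $\Omega(1/\Delta^2)$ queries. So the need for some coverage factor is already known. Those bounds do not capture the dependence on the horizon or the actions. In comparable units, with $\mathcal C=1/(\beta H)$, our three-agent bound is $\Omega(\mathcal C\,u^2H^2A\ln A/\Delta^2)$ trajectories, and we match it. Our experts are correlated, as in [1]. Nash experts randomize independently, so imitating them involves no trade-off between secrecy and coordination.

**Sampling from Equilibria.** For normal-form games, Babichenko, Barman and Peretz [11, 12] show that the empirical distribution of $O((A\ln A+\ln m)/\varepsilon^2)$ samples from a correlated equilibrium is an $\varepsilon$-equilibrium. Theorem 5.1 applies their union bound state by state.

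They also show that the empirical distribution needs $\Omega(A)$ samples, using matching pennies with a shared dummy index [12, Example 1]. That example is the origin of the leak described above and of the contexts in our construction. It does not constrain other learners, because the product of the empirical marginals solves it.

**Information and Correlation.** `MUTE` draws on two classical ideas. Less information cannot help a decision maker [13], and in two-player zero-sum games the marginals of a correlated equilibrium are optimal strategies (see [14]). Our games are general-sum, so taking marginals has a price. The distinction between independent and correlated punishment with three players is familiar from repeated games.

## 3 Preliminaries

**Markov Games.** There are $m$ agents, each with at most $A\ge2$ actions, and at most $S$ states in total. As in the examples of [1], the state records the time. Thus the states form layers $\mathcal S_1,\dots,\mathcal S_H$, and each transition moves to the next layer. Agent $i$ has reward $r_i(s,\vec a)$. For a joint policy $\pi$, we write $J_i(\pi)$ for its expected total reward, $V_i^\pi$ and $Q_i^\pi$ for its value functions, and $\mathrm{Adv}_i^\pi=Q_i^\pi-V_i^\pi$.

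**Mediators and Regret.** A mediator $\sigma$ assigns to each state a distribution over joint actions. Each agent sees only its own coordinate of the draw. A deviation of agent $i$ is any map $\phi:\mathcal S\times\mathcal A_i\to\mathcal A_i$. We write $\sigma^\phi$ for the joint policy in which $i$ applies $\phi$ and the others obey. Define
$$\mathcal R_i(\sigma)=\max_\phi J_i(\sigma^\phi)-J_i(\sigma),\qquad \mathcal R(\sigma)=\max_i\mathcal R_i(\sigma),\qquad \mathrm{Gap}(\sigma)=\mathcal R(\sigma)-\mathcal R(\sigma_E).$$
The expert $\sigma_E$ is a correlated equilibrium (CE) if $\mathcal R(\sigma_E)=0$. Let $p_E(s)$ be the probability that it visits $s$. We use the two assumptions of [1].

**Assumption 3.1 ($u$-recoverability).** For every agent $i$, deviation $\phi$ of $i$, state $s$ and joint action $\vec a$, we have $|\mathrm{Adv}_i^{\sigma_E^\phi}(s,\vec a)|\le u$.

**Assumption 3.2 ($\beta$-coverage).** Every state has $p_E(s)/H\ge\beta$.

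We let $u$ set the scale of the rewards. Our upper bounds need no other bound on them, and our hard games have rewards in $[-u,u]$. If rewards must also lie in $[-1,1]$, as in [1], the lower bounds hold with $\min\{u,1\}$ in place of $u$.

**Learners.** A *label* at $s$ is a draw from $\sigma_E(s)$. A learner from demonstrations receives $n$ independent expert trajectories, which contain $N=nH$ labels. A learner from queries instead requests $N$ labels at adaptively chosen states. Either kind may be randomized, never observes rewards, and outputs a mediator $\sigma$. Below, $c$ and $C$ denote positive universal constants.

## 4 On the Limits of Minimizing the Regret Gap

Throughout this section, $A\ge32$, $H\ge2$, $S\ge2H$ and $0<\beta\le1/(2H)$. The last condition is automatic if some layer has two states. In every theorem the learner is given the transition kernel, the hard instance satisfies Assumption 3.1, and its expert is an exact CE. In Theorems 4.1–4.3 the instance also satisfies Assumption 3.2. The proofs are in Appendix C.

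### 4.1 Three Agents $\implies$ Coverage and Actions Multiply

**Theorem 4.1 (Three-Agent Lower Bound).** *Let $m\ge3$. For every learner from demonstrations, there is an instance with*
$$\mathbb E\,\mathrm{Gap}(\sigma)\ge c\,uH\min\Big\{1,\sqrt{\frac{A\ln A}{\beta N}}\Big\}.$$

In the hard game, the expert tells agent 1 one of about $A$ *contexts*. Half the time it tells agent 2 the same context. Otherwise it tells agent 2 a symbol drawn from a hidden distribution that depends on the context and has about $\ln A$ parameters.

Agent 1 can bet on errors in this distribution. A learner that keeps the contexts matched must therefore estimate some hidden distribution, and no context supplies enough data. A learner that mismatches the contexts is exploited by agent 3.

The theorem does not contradict the $\beta$-free guarantee for `MALICE`, which assumes a small population loss. It shows that making this loss small costs at least as much data as J-BC needs to solve the whole problem.

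### 4.2 Two Agents $\implies$ A Cube-Root Barrier

**Theorem 4.2 (Two-Agent Lower Bound).** *Let $m=2$. For every learner from demonstrations, there is an instance with*
$$\mathbb E\,\mathrm{Gap}(\sigma)\ge c\,uH\min\Bigg\{1,\ \sqrt{\frac{\ln A}{\beta N}}+\min\Big\{\sqrt{\frac{A\ln A}{\beta N}},\Big(\frac{SA\ln A}{N}\Big)^{1/3}\Big\}\Bigg\}.$$

To see where the cube root comes from, give about $S$ states frequency $\tau$ each. Matching contexts leaks about $\sqrt{A\ln A/(\tau N)}$ per step to a deviator. Mismatching them costs an obedient agent about $S\tau$ per step. The hardest $\tau$ makes these equal. The difficult states are thus too rare to learn and too common to give up on.

### 4.3 Faithful Imitation $\implies$ The Three-Agent Rate

Call a learner **faithful** if, at every state that occurs in its data, its output almost surely puts probability at least $7/8$ on the support of $\sigma_E(s)$. Tabular J-BC is faithful. So is any tabular minimizer of an objective that is strictly increasing in each state's empirical log loss, such as the `MALICE` objective with positive importance weights.

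**Theorem 4.3 (Faithful Lower Bound).** *For faithful learners, the bound of Theorem 4.1 already holds with $m=2$.*

Together with Theorem 5.2, this shows that when coverage is poor, ***an optimal two-agent learner must depart from the expert by a constant amount at states it has seen.***

### 4.4 Queries $\implies$ No Better than Uniform Coverage

**Theorem 4.4 (Query Lower Bound).** *Let $m\ge2$. For every learner from queries, there is an instance with*
$$\mathbb E\,\mathrm{Gap}(\sigma)\ge c\,uH\min\Big\{1,\sqrt{\frac{SA\ln A}{N}}\Big\}.$$

## 5 Efficient Algorithms that Match the Lower Bounds

The algorithms in this section use neither the transition kernel nor $\beta$ nor $u$, and the expert need not be an equilibrium. Put
$$\Lambda=A\ln A+\ln(mS).$$

### 5.1 Joint Behavior Cloning

At each state, J-BC outputs the empirical distribution of the labels. Its output is arbitrary at states with no labels.

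**Theorem 5.1 (J-BC Upper Bound).** *Under Assumptions 3.1 and 3.2, J-BC satisfies*
$$\mathbb E\,\mathrm{Gap}(\sigma)\le C\,uH\min\big\{1,\sqrt{\Lambda/(\beta N)}\big\}.$$
*Under Assumption 3.1 alone, J-BC on $\lfloor N/S\rfloor$ queries per state satisfies the same bound with $1/S$ in place of $\beta$.*

### 5.2 `MUTE`: Marginalize Under Thin Evidence

> **Algorithm 1: `MUTE`** (two agents, $n\ge2$ trajectories)
>
> 1. Set $t=(N/S)^{2/3}\Lambda^{1/3}$.
> 2. Call a state *rare* if it occurs fewer than $t$ times in the first $\lfloor n/2\rfloor$ trajectories.
> 3. Run J-BC on the remaining trajectories to obtain $\hat\sigma$. Let $\hat\sigma_1,\hat\sigma_2$ be its marginals.
> 4. Return $\sigma(s)=\hat\sigma_1(s)\otimes\hat\sigma_2(s)$ at rare states, and $\sigma(s)=\hat\sigma(s)$ elsewhere.

**Theorem 5.2 (`MUTE` Upper Bound).** *Let $m=2$. Under Assumptions 3.1 and 3.2, `MUTE` satisfies*
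$$\mathbb E\,\mathrm{Gap}(\sigma)\le C\,uH\min\Bigg\{1,\ \sqrt{\frac{\ln(AS)}{\beta N}}+\min\Big\{\sqrt{\frac{\Lambda}{\beta N}},\Big(\frac{S\Lambda}{N}\Big)^{1/3}\Big\}\Bigg\}.$$

Miscoordination at one rare state could lead to further rare states, so one might expect errors to compound. With two agents, however, removing the expert's correlation is itself a randomized unilateral deviation, and it can be attributed to either agent. Assumption 3.1 therefore applies to the decorrelated expert and prevents compounding.

For $S\le\mathrm{poly}(A)$, Theorems 4.2 and 5.2 give three regimes for the number of labels needed to reach gap $\varepsilon uH$:
$$\frac{\ln A}{\beta\varepsilon^2}\ \ \text{if }\varepsilon\ge A\beta S,\qquad \frac{SA\ln A}{\varepsilon^3}\ \ \text{if }\beta S\le\varepsilon\le A\beta S,\qquad \frac{A\ln A}{\beta\varepsilon^2}\ \ \text{if }\varepsilon\le\beta S.$$

## 6 Conclusion

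A learned mediator's recommendations reveal its estimation errors to the agents. With two agents the learner can hide these errors, and we have identified the optimal price of doing so. With three agents it cannot, and behavior cloning is minimax optimal.

Our results concern Markov mediators and unrestricted deviations, and the upper bounds are for layered games. We have not determined whether the $\ln S$ and $\ln m$ terms are necessary, nor the exact dependence on a large $u$ when rewards must also lie in $[-1,1]$.

## A Useful Lemmas

We use three standard facts.

**(F1) Performance difference [15].** For joint policies $\pi,\pi'$,
$$J_i(\pi)-J_i(\pi')=\sum_{h=1}^H\mathbb E_\pi\,\mathrm{Adv}_i^{\pi'}(s_h,\vec a_h).$$

**(F2) Maximal inequality [16, Chapter 2].** Suppose each of $Z_1,\dots,Z_M$ has nonpositive mean and is an average of at least $k$ independent variables, each confined to an interval of length $2u$. The $Z_j$ may depend on one another. Then
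$$\mathbb E\max\{0,Z_1,\dots,Z_M\}\le u\sqrt{2\ln(M+1)/k}.$$

**(F3) Chernoff bounds.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.

For each agent $i$, construct a best response $\phi_i^*$ to $\sigma_E$ by backward induction, so that it is optimal from every state. For a map $\psi:\mathcal A_i\to\mathcal A_i$, put
$$f_{i,s,\psi}(\vec a)=\mathrm{Adv}_i^{\sigma_E^{\phi_i^*}}\big(s,(\psi(a_i),a_{-i})\big).$$
Recoverability gives $|f_{i,s,\psi}|\le u$, and optimality gives $\mathbb E_{\sigma_E(s)}f_{i,s,\psi}\le0$.

Let $\sigma^\circ$ be any reference mediator with $|\mathrm{Adv}_i^{\sigma^\circ}|\le u$ for all $i$. Put $g_{i,s}=-\mathrm{Adv}_i^{\sigma^\circ}(s,\cdot)$, so that $\mathbb E_{\sigma^\circ(s)}g_{i,s}=0$. For a mediator $\sigma$, define
$$\mathrm{err}(s)=\max\Big\{0,\ \max_{i,\psi}\mathbb E_{\sigma(s)}f_{i,s,\psi},\ \max_i\mathbb E_{\sigma(s)}g_{i,s}\Big\}\in[0,u].$$

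**Lemma A.1 (Decomposition).** *Under Assumption 3.1,*
$$\mathrm{Gap}(\sigma)\le2\sum_{h=1}^H\max_{s\in\mathcal S_h}\mathrm{err}(s)+\max_i\big(J_i(\sigma_E)-J_i(\sigma^\circ)\big).$$
*In particular, every mediator has $\mathrm{Gap}(\sigma)\le2uH$.*

*Proof.* For any deviation $\phi$ of agent $i$, the quantity $J_i(\sigma^\phi)-J_i(\sigma)$ equals
$$\big[J_i(\sigma^\phi)-J_i(\sigma_E^{\phi_i^*})\big]+\big[J_i(\sigma_E^{\phi_i^*})-J_i(\sigma_E)\big]+\big[J_i(\sigma_E)-J_i(\sigma^\circ)\big]+\big[J_i(\sigma^\circ)-J_i(\sigma)\big].$$
By (F1), the first and last brackets are each at most $\sum_h\max_{s\in\mathcal S_h}\mathrm{err}(s)$. The second is at most $\mathcal R(\sigma_E)$. Maximize over $i$ and $\phi$. For the last claim, take $\sigma^\circ=\sigma_E$. ∎

**Lemma A.2 (Decorrelation).** *Let $m=2$, let Assumption 3.1 hold, and let $U$ be a set of states. Let $\sigma^\circ$ equal the product of the expert's marginals on $U$ and equal $\sigma_E$ elsewhere. Then, for both agents,*
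$$|\mathrm{Adv}_i^{\sigma^\circ}|\le u\qquad\text{and}\qquad J_i(\sigma_E)-J_i(\sigma^\circ)\le u\sum_{s\in U}p_E(s).$$

*Proof.* Fix $i$. Independently for each $s\in U$, draw $b_s$ from the $i$th marginal of $\sigma_E(s)$. Let $\phi$ play $b_s$ at each $s\in U$ and obey elsewhere. Averaged over $b_s$, the joint action at $s$ has law $\sigma^\circ(s)$, because there is only one other agent.

No state is visited twice, so $V_i^{\sigma^\circ}=\mathbb E_\phi V_i^{\sigma_E^\phi}$ and $Q_i^{\sigma^\circ}=\mathbb E_\phi Q_i^{\sigma_E^\phi}$. The first claim now follows from Assumption 3.1.

By (F1),
$$J_i(\sigma_E)-J_i(\sigma^\circ)=\sum_sp_E(s)\,\mathbb E_{\vec a\sim\sigma_E(s)}\mathrm{Adv}_i^{\sigma^\circ}(s,\vec a).$$
The inner expectation is zero outside $U$ and at most $u$ on $U$. ∎

## B The Hard Game

### B.1 Construction

Put $\kappa=u/4$, $L=\lfloor\log_8(A/4)\rfloor\ge1$ and $B=[L]\times\{0,1,2\}$. Since $A<32\cdot8^L\le256^L$, we have $\ln A\le6L$. The game has three public parameters:

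- a number of contexts $K\in\{1,\lfloor A/2\rfloor\}$;
- an integer width $W$ with $1\le W\le S/H$;
- a probability $p$ with $0<p\le1/(2W)$.

When $K=\lfloor A/2\rfloor$, we have $KL\ge(A\ln A)/18$.

**Actions.** Agent 1 plays a *context* $x\in[K]$ or a *bet* $(w,e)\in\{\pm1\}^B\times\{\pm1\}$. Agent 2 plays a context or a *symbol* $b\in B$. Agent 3, if present, plays $\pm1$. Any further agents have one action. No agent has more than $K+2\cdot8^L\le A$ actions. A joint action is a **mismatch** if $a_2$ is a context and $a_1\ne a_2$.

**States and transitions.** Each odd layer consists of one *hub*. Each even layer consists of one *idle* state and $W$ *test* states. The total is $H+W\lfloor H/2\rfloor\le S$.

If agent 1 plays a bet at a hub, or agent 3 plays $-1$ there, the next state is a uniformly random test state. Otherwise each test state has probability $p$, and the idle state has probability $1-Wp\ge1/2$. Every state of an even layer leads to the next hub.

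**Hidden parameters.** Draw a uniform sign $\eta$. For every test state $s$, context $x$ and $\ell\in[L]$, draw an independent uniform angle $\theta_{s,x,\ell}\in\mathbb R/2\pi\mathbb Z$. Define distributions on $\{0,1,2\}$ and on $B$ by
$$\nu_\theta(j)=\frac{2+\cos(\theta-2\pi j/3)}6,\qquad \mu_{s,x}(\ell,j)=\frac1L\,\nu_{\theta_{s,x,\ell}}(j).$$
We use angles because a circle has no boundary at which the posterior could concentrate. This matters since the learner may choose which contexts to use after seeing the data.

**Expert.** At hubs and idle states, the expert recommends context $1$ to agents 1 and 2. At a test state $s$, it draws $x$ uniformly from $[K]$ and sets $a_1=x$. With probability $1/2$ it sets $a_2=x$, and otherwise it draws $a_2\sim\mu_{s,x}$. It always recommends $+1$ to agent 3.

**Rewards.** For an action $y$ of agent 2, define $T_s(y)\in\mathbb R^B$ as follows. For a symbol $b$, $T_s(b)$ is the $b$th standard basis vector. For a context $x$, $T_s(x)=-\mu_{s,x}$. In both cases $\|T_s(y)\|_1=1$. At a test state $s$,
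$$r_1(s,\vec a)=\begin{cases}-\kappa\,\mathbf 1[\text{mismatch}]&\text{if }a_1\text{ is a context},\\ \kappa\,\langle w,T_s(a_2)\rangle&\text{if }a_1=(w,\eta),\\ -3\kappa&\text{if }a_1=(w,-\eta),\end{cases}\qquad r_3(s,\vec a)=\kappa\,\eta\,a_3\,\mathbf 1[\text{mismatch}].$$
All other rewards are zero. The hidden sign prevents the learner from removing an incentive to deviate by recommending the deviation itself.

**Lemma B.1 (Validity).** *For all values of the hidden parameters, the expert is a CE and Assumption 3.1 holds. Assumption 3.2 holds if $p\ge\beta H$.*

*Proof.* Obedient agents receive reward zero at every step. Suppose agent 1 is recommended $x$ at a test state $s$. Then
$$\mathbb E[T_s(a_2)\mid a_1=x]=\tfrac12\mu_{s,x}-\tfrac12\mu_{s,x}=0,$$
so none of its actions has positive expected reward. Agent 3 earns zero whatever it does, because the expert never mismatches. The other agents have zero rewards. Hence $\mathcal R(\sigma_E)=0$.

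Under any policy, an action affects at most one reward before play returns to a hub. All rewards lie in $[-3\kappa,\kappa]$, so every advantage has absolute value at most $4\kappa=u$.

Finally, the expert visits every state with probability at least $\min\{p,1/2\}=p$. ∎

### B.2 What the Learner Cannot Know

Fix a learner. Let $\mathcal F$ be the sigma-field generated by its data and internal randomness, so its output $\sigma$ is $\mathcal F$-measurable. Expectations below include the draw of the hidden parameters.

The likelihood of the data is a product of one factor $\nu_{\theta_{s,x,\ell}}(j)$ for each label at $s$ with $(a_1,a_2)=(x,(\ell,j))$, and of factors that involve no hidden parameter. This also holds for adaptive queries. Hence, **given $\mathcal F$, all the angles and $\eta$ are independent, and $\eta$ is uniform.**

For a test state $s$, let $k_s$ be the largest number of labels at $s$ that share the same value of $a_1$. Put
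$$\delta_s=\frac1{128\sqrt{1+k_s/L}}.$$

**Lemma B.2 (Posterior Spread).** *For every realization of the data, every test state $s$, every context $x$ and every fixed $v\in\mathbb R^B$,*
$$\mathbb E\big[\|v-\mu_{s,x}\|_1\mid\mathcal F\big]\ge\delta_s.$$

*Proof.* First consider one angle whose likelihood has $k$ factors, and let $\rho$ be its posterior density. We have
$$\frac{d^2}{dz^2}\ln(2+\cos z)=-\frac{1+2\cos z}{(2+\cos z)^2}\ge-1,$$
so $(\ln\rho)''\ge-k$. The derivative of $\ln\rho$ vanishes at a maximizer $\theta^*$, and thus $\rho(\theta^*+z)\ge\rho(\theta^*)e^{-kz^2/2}$. Integrating over $|z|\le(k+1)^{-1/2}$ gives
$$\max\rho\le\tfrac12e^{1/2}\sqrt{k+1}\le\sqrt{k+1}.$$

If $\theta,\theta'$ are at circular distance $d$, then
$$\|\nu_\theta-\nu_{\theta'}\|_1\ge\|\nu_\theta-\nu_{\theta'}\|_2=\frac{2\sin(d/2)}{\sqrt{24}}\ge\frac{2d}{\pi\sqrt{24}}\ge\frac d8.$$
Fix $v'\in\mathbb R^3$. Any two points of the set $\{\theta:\|v'-\nu_\theta\|_1\le r\}$ are within distance $16r$, so the set has length at most $32r$. For $r=1/(64\sqrt{k+1})$, its posterior probability is at most $1/2$. Therefore
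$$\mathbb E\big[\|v'-\nu_\theta\|_1\mid\mathcal F\big]\ge\frac1{128\sqrt{k+1}}.$$

Now let $k_\ell$ be the number of factors for $\theta_{s,x,\ell}$, so that $\sum_\ell k_\ell\le k_s$. Apply the last bound to $v'=L\,v(\ell,\cdot)$ for each $\ell$, and then use Jensen's inequality:
$$\mathbb E\big[\|v-\mu_{s,x}\|_1\mid\mathcal F\big]\ge\frac1L\sum_{\ell=1}^L\frac1{128\sqrt{k_\ell+1}}\ge\delta_s.\qquad∎$$

For $k\ge0$, define
$$\delta(k)=\frac1{128\sqrt{13+4k/(KL)}}\ \ge\ \frac1{528}\min\Big\{1,\sqrt{\frac{KL}k}\Big\}.\tag{1}$$

**Lemma B.3 (Counts).** *Suppose that, for each context $x$, the number of labels at $s$ with $a_1=x$ is binomial with mean $k/K$. Then $\delta_s\ge\delta(k)$ with probability at least $1/2$.*

*Proof.* Such a count $X$ satisfies $\mathbb Ee^X\le e^{(e-1)k/K}$. Hence $\mathbb Ek_s\le\ln\mathbb Ee^{k_s}\le\ln K+2k/K$. By Markov's inequality, $k_s\le2\ln K+4k/K$ with probability at least $1/2$. Now use $\ln K\le6L$. ∎

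For $n$ demonstrations, the hypothesis holds with $k=np$.

### B.3 Leak or Mismatch

Let $q_s$ be the law of $(a_1,a_2)$ under the learner's $\sigma(s)$. Let $\zeta_s$ be its probability of a mismatch, and define the **leak**
$$\lambda_s=\mathbb E\Big[\sum_{a\in\mathcal A_1}\Big\|\sum_{y\in\mathcal A_2}q_s(a,y)\,T_s(y)\Big\|_1\ \Big|\ \mathcal F\Big].$$

**Lemma B.4 (Dichotomy).** *If $\zeta_s\le1/8$ or $K=1$, then $\lambda_s\ge\delta_s/8$.*

*Proof.* Let $z$ be the $q_s$-probability that $a_2$ is a context, and let $\bar T=\sum_{a,y}q_s(a,y)T_s(y)$. The triangle inequality gives $\lambda_s\ge\mathbb E[\|\bar T\|_1\mid\mathcal F]$. The coordinates of $\bar T$ sum to $1-2z$. If $z\le1/4$, then $\lambda_s\ge1/2$ and we are done. So assume $z>1/4$.

If $K=1$, then $\bar T=v-z\mu_{s,1}$ for an $\mathcal F$-measurable vector $v$. Lemma B.2 gives $\lambda_s\ge z\delta_s\ge\delta_s/4$.

If $\zeta_s\le1/8$, then $\sum_xq_s(x,x)=z-\zeta_s\ge1/8$. The term $a=x$ in the definition of $\lambda_s$ is $\|v_x-q_s(x,x)\mu_{s,x}\|_1$, where $v_x=\sum_{y\ne x}q_s(x,y)T_s(y)$. Given $\mathcal F$, the vector $v_x$ depends only on the angles of other contexts, so it is independent of $\mu_{s,x}$. By Lemma B.2, the term has conditional mean at least $q_s(x,x)\delta_s$. Sum over $x$. ∎

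**Lemma B.5 (Regret).** *With sums over test states,*
$$\mathbb E[\mathcal R_1(\sigma)\mid\mathcal F]\ \ge\ \kappa\sum_s\Big(\frac{\lambda_s}W+p\,\zeta_s\Big)\ \ge\ \frac\kappa{8W}\sum_s\min\{\delta_s,Wp\}.\tag{2}$$
*If agent 3 is present, then also*
$$\mathbb E[\mathcal R_3(\sigma)\mid\mathcal F]\ \ge\ \frac\kappa W\sum_s\zeta_s.\tag{3}$$

*Proof.* Regret is a maximum over deviations in the true game, so a deviation may depend on $\sigma$ and on the hidden parameters.

Let agent 1 play a bet at every hub, so that each test state is visited with probability $1/W$. When recommended $a$ at a test state $s$, let it play $(w,\eta)$, where $w$ is a sign vector of $\sum_yq_s(a,y)T_s(y)$. The value of this deviation has conditional mean $\kappa\sum_s\lambda_s/W$.

Under obedience, the law of the trajectory is $\mathcal F$-measurable, and each test state is visited with probability at least $p$. Averaged over $\eta$, any bet at a test state pays at most $(\kappa-3\kappa)/2=-\kappa$. So every joint action at a test state has conditional mean reward at most $-\kappa\mathbf 1[\text{mismatch}]$. It follows that $\mathbb E[J_1(\sigma)\mid\mathcal F]\le-\kappa p\sum_s\zeta_s$. This proves the first inequality in (2). The second follows from Lemma B.4, according to whether $\zeta_s\le1/8$.

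Now let agent 3 play $-1$ at hubs and $\eta$ at test states. This earns $\kappa\sum_s\zeta_s/W$. Its obedient value is $\eta$ times an $\mathcal F$-measurable number, and so has conditional mean zero. This proves (3). ∎

## C Proofs

In the hard game, $\mathrm{Gap}(\sigma)=\mathcal R(\sigma)$ by Lemma B.1. A lower bound on its average over the hidden parameters holds for at least one fixed value of them. Put $H'=\lfloor H/2\rfloor\ge H/3$. Unless stated otherwise, $K=\lfloor A/2\rfloor$.

### C.1 Proof of Theorem 4.1

Take $W=1$ and $p=\beta H$, so that $np=\beta N$. Lemma B.4 implies $\lambda_s+\zeta_s\ge\delta_s/8$ at each of the $H'$ test states. Use $\mathcal R\ge(\mathcal R_1+\mathcal R_3)/2$, then (2) and (3), then Lemma B.3:
$$\mathbb E\,\mathcal R(\sigma)\ge\frac\kappa2\sum_s\mathbb E[\lambda_s+\zeta_s]\ge\frac{\kappa H'}{32}\,\delta(\beta N).$$
The theorem follows from (1) and $KL\ge(A\ln A)/18$. ∎

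### C.2 Proof of Theorem 4.2

We use two choices of parameters.

*First choice.* Take $K=W=1$ and $p=\beta H$. Lemma B.4 gives $\lambda_s\ge\delta_s/8$ regardless of $\zeta_s$. By (2), Lemma B.3 and (1),
$$\mathbb E\,\mathcal R(\sigma)\ge\frac{\kappa H'}{16}\,\delta(\beta N)\ge c\,uH\min\Big\{1,\sqrt{\frac{\ln A}{\beta N}}\Big\}.\tag{4}$$

*Second choice.* Write $D=A\ln A$. Take $K=\lfloor A/2\rfloor$ and
$$\gamma=\min\Big\{1,\sqrt{\frac D{\beta N}},\Big(\frac{SD}N\Big)^{1/3}\Big\},\qquad p=\max\Big\{\beta H,\frac{\gamma H}{2S}\Big\},\qquad W=\min\Big\{\Big\lfloor\frac SH\Big\rfloor,\Big\lfloor\frac1{2p}\Big\rfloor\Big\}.$$
Since $\beta H\le p\le1/2$, these parameters are admissible and coverage holds. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
$$Wp\ge\min\Big\{\frac{Sp}{2H},\frac14\Big\}\ge\frac\gamma4.$$
The definition of $\gamma$ also gives
$$np=\max\Big\{\beta N,\frac{\gamma N}{2S}\Big\}\le\frac D{\gamma^2}.$$
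Thus (1) yields $\delta(np)\ge\gamma/(528\sqrt{18})$. There are $WH'$ test states, so (2) and Lemma B.3 give
$$\mathbb E\,\mathcal R(\sigma)\ge\frac{\kappa H'}{16}\min\{\delta(np),Wp\}\ge c\,uH\gamma.\tag{5}$$

The larger of (4) and (5) is at least half their sum, which proves the theorem. ∎

### C.3 Proof of Theorem 4.3

If $\beta N<1$, the claim follows from (4). Otherwise take $W=1$ and $p=\beta H$.

A given test state is absent from the data with probability $(1-p)^n\le e^{-\beta N}\le1/e$. By Lemma B.3, with probability at least $1/2-1/e>1/8$ it is present and satisfies $\delta_s\ge\delta(\beta N)$.

The expert never mismatches, so on this event faithfulness gives $\zeta_s\le1/8$. Lemma B.4 then gives $\lambda_s\ge\delta(\beta N)/8$. By (2), $\mathbb E\,\mathcal R(\sigma)\ge\kappa H'\delta(\beta N)/64$, and we conclude using (1). ∎

### C.4 Proof of Theorem 4.4

Take $W=\lfloor S/H\rfloor$ and $p=1/(2W)$. There are $M=WH'\ge S/6$ test states. Put $k=\lfloor4N/M\rfloor\le24N/S$.

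Draw in advance an infinite list of independent labels at each state, and answer queries from these lists. Call a test state *good* if its first $k$ listed labels would give $\delta_s\ge\delta(k)$. By Lemma B.3, the expected number of good states is at least $M/2$.

At most $M/4$ states are queried more than $k$ times. A good state queried at most $k$ times has $\delta_s\ge\delta(k)$. So, in expectation, at least $M/4$ test states satisfy this inequality. Since $Wp=1/2\ge\delta_s$, inequality (2) gives
$$\mathbb E\,\mathcal R(\sigma)\ge\frac\kappa{8W}\cdot\frac M4\,\delta(k)=\frac{\kappa H'}{32}\,\delta(k).$$
Now apply (1). ∎

### C.5 Proof of Theorem 5.1

Apply Lemma A.1 with $\sigma^\circ=\sigma_E$. If $\beta N<16\Lambda$, the bound $2uH$ suffices. So assume $\beta N\ge16\Lambda$.

Fix a layer $h$. The number of labels at each state is binomial with mean at least $\beta N$. By (F3), the probability that some state of the layer has fewer than $\beta N/2$ labels is at most
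$$Se^{-\beta N/8}\le e^{-\beta N/16}\le4/\sqrt{\beta N}.$$

Condition on the layer-$h$ states of all trajectories. The labels at each $s\in\mathcal S_h$ are then independent draws from $\sigma_E(s)$. If the layer has no undersampled state, $\max_{s\in\mathcal S_h}\mathrm{err}(s)$ is the maximum of $0$ and at most $mS(A^A+1)$ empirical averages with nonpositive means. Since $\ln(mS(A^A+1)+1)\le2\Lambda$, (F2) gives
$$\mathbb E\max_{s\in\mathcal S_h}\mathrm{err}(s)\le u\sqrt{\frac{8\Lambda}{\beta N}}+\frac{4u}{\sqrt{\beta N}}.$$
Summing over $h$ proves the first claim.

For queries, the bound $2uH$ suffices if $N<S$. Otherwise every state has at least $N/(2S)$ labels, and (F2) applies directly. ∎

### C.6 Proof of Theorem 5.2

Write $\iota=\ln(AS)$. If $\beta N<48\iota$, the bound $2uH$ suffices, so assume $\beta N\ge48\iota$. The choice of $t$ gives $St/N=\sqrt{\Lambda/t}=(S\Lambda/N)^{1/3}$. Put
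$$\omega=\sqrt{\frac\Lambda{\max\{t,\beta N\}}}=\min\Big\{\sqrt{\frac\Lambda{\beta N}},\Big(\frac{S\Lambda}N\Big)^{1/3}\Big\}.$$

Let $U$ be the set of rare states, and apply Lemma A.1 with the reference $\sigma^\circ$ of Lemma A.2. Both $U$ and the functions $g_{i,s}$ depend only on the first part of the data.

**Counts.** The first part has between $n/3$ and $n/2$ trajectories, and the second has at least $n/2$. Define two events:

- $E$: every state $s$ occurs between $np_E(s)/6$ and $np_E(s)$ times in the first part.
- $E_h$: every $s\in\mathcal S_h$ occurs at least $np_E(s)/4$ times in the second part.

Since $np_E(s)\ge\beta N$, (F3) gives
$$\Pr[(E\cap E_h)^c]\le3Se^{-\beta N/24}\le3e^{-\beta N/48}\le\frac{21}{\sqrt{\beta N}}.\tag{6}$$
On $E\cap E_h$, every state of layer $h$ has at least $\beta N/4$ labels in the second part. Every non-rare state of that layer has at least $\max\{t,\beta N\}/4$.

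**Cost of decorrelation.** On $E$, every rare state has $np_E(s)<6t$. If $\beta N\ge6t$, there are therefore no rare states. Otherwise,
$$\sum_{s\in U}p_E(s)\le\frac{6St}n=6H\sqrt{\frac\Lambda t}\le6\sqrt6\,H\omega.$$
Off $E$, the sum is at most $H$. By Lemma A.2 and (6),
$$\mathbb E\max_i\big(J_i(\sigma_E)-J_i(\sigma^\circ)\big)\le uH\Big(15\,\omega+\frac{21}{\sqrt{\beta N}}\Big).\tag{7}$$

Now fix $h$. Condition on the first part and on the layer-$h$ states of the second part, and suppose $E\cap E_h$ holds. The second-part labels at each $s\in\mathcal S_h$ are independent draws from $\sigma_E(s)$, and all the functions $f$ and $g$ are fixed.

**Non-rare states.** Here $\sigma^\circ(s)=\sigma_E(s)$ and $\sigma(s)=\hat\sigma(s)$. As in Section C.5, (F2) bounds the expected maximum of $\mathrm{err}(s)$ over these states by $4u\omega$.

**Rare states.** Here the two recommendations are independent. Hence, for every $\psi$,
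$$\mathbb E_{\sigma(s)}f_{i,s,\psi}\le\max_{\psi'\text{ constant}}\mathbb E_{\hat\sigma(s)}f_{i,s,\psi'}.$$
The right side is a maximum of at most $A$ empirical averages with nonpositive means.

For $g=g_{i,s}$, let $\alpha_1,\alpha_2$ be the expert's marginals at $s$, and extend $g$ bilinearly to pairs of distributions. Since $g(\alpha_1,\alpha_2)=0$,
$$\begin{aligned}g(\hat\sigma_1,\hat\sigma_2)&=\big[g(\hat\sigma_1,\hat\sigma_2)-g(\hat\sigma_1,\alpha_2)\big]+\big[g(\hat\sigma_1,\alpha_2)-g(\alpha_1,\alpha_2)\big]\\&\le\max_{a_1}\big[g(a_1,\hat\sigma_2)-g(a_1,\alpha_2)\big]+\max_{a_2}\big[g(\hat\sigma_1,a_2)-g(\alpha_1,a_2)\big].\end{aligned}$$
Each bracket in the last line is a centered empirical average of variables confined to an interval of length $2u$.

Counting both agents, the maximum of $\mathrm{err}(s)$ over the rare states of the layer is at most twice the maximum of $0$ and at most $6AS$ averages with nonpositive means. Since $\ln(6AS+1)\le4\iota$, (F2) bounds its expectation by $2u\sqrt{32\iota/(\beta N)}$.

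**Combining the bounds.** Off $E\cap E_h$, use $\mathrm{err}\le u$ and (6). This gives
$$\mathbb E\max_{s\in\mathcal S_h}\mathrm{err}(s)\le u\Big(4\omega+12\sqrt{\frac\iota{\beta N}}+\frac{21}{\sqrt{\beta N}}\Big).$$
Substituting this and (7) into Lemma A.1 yields $\mathbb E\,\mathrm{Gap}(\sigma)\le CuH\big(\sqrt{\iota/(\beta N)}+\omega\big)$. Together with $\mathrm{Gap}(\sigma)\le2uH$, this proves the theorem. ∎
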